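# Generalized Lyapunov exponent at q = 1 beyond one dimension: single parameter scaling for the mean number of equilibria of elastic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean modulus of the determinant of a random Schrödinger operator defines the generalized Lyapunov exponent at $q=1$ in any dimension. Below the band edge it counts the equilibria of a pinned elastic manifold. I consider isotropic Gaussian disorder, any number of components, and an elastic dispersion $\simeq|k|^\beta$ with $0<\beta\le2$ in dimension $d<2\beta$. At weak disorder, the growth rate of the mean number of equilibria, measured in Larkin units, is shown to converge to a positive, finite function of the rescaled confinement, independent of the lattice details. The same holds for local minima and for vanishing confinement. For the scalar Anderson model in $d\le3$, the scaling function of the exponent is the same for every centred sub-Gaussian potential of unit variance. In $d=3$, a symmetric power law tail of index $2<\alpha<6$ destroys this scaling. The main tool is a Slepian-type comparison inequality for mean numbers of critical points.

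---

In one dimension, the fluctuations of a wave function in a random potential are encoded in the *generalized Lyapunov exponent* (GLE) $\Lambda(q)=\lim x^{-1}\ln\langle|\psi(x)|^q\rangle$. Texier [1] found that at high energy it is a universal function controlled by one scale, a form of single parameter scaling (SPS), and that all symmetric potentials of finite variance fall in one class. His letter ends by asking for an extension to the higher dimensions relevant to Ref. [2]. Since $\psi(x)$ is a spectral determinant, the GLE makes sense in any dimension as the growth rate of $\langle|\det H|^q\rangle$ with the volume.

The problem of Ref. [2] concerns $q=1$ near the band edge. There, Fyodorov, Le Doussal, Rosso and Texier expressed the mean number of equilibria of a pinned manifold through $\langle|\det H|\rangle$. For the continuous elastic line they obtained a scaling form for its growth rate, equal to $C/L$ without confinement, where $L$ is the Larkin length and $C\simeq0.46$ numerically. They also conjectured that this form is universal. In higher dimension, the rate was computed in the limit of infinitely many displacement components [3], and rigorously so at fixed volume [4].

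In this letter, the existence and the universality of the scaling limit are proved for a finite number of components, in infinite volume, below the critical dimension. Transfer matrices are no longer available, and in $d=2,3$ the fluctuations of $\ln|\det H|$ in a Larkin volume diverge in the continuum limit. Both difficulties are removed by an exact comparison inequality.

For a real symmetric matrix $M$ with $\operatorname{ind}M$ negative eigenvalues, set
$$F_y(M)=|\det M|\,y^{\operatorname{ind}M},\qquad 0\le y\le1,\quad 0^0=1 .$$
On the torus $(\mathbb Z/n\mathbb Z)^d$, let $A$ be the convolution operator with symbol $a(k)\simeq|k|^\beta$, acting on $\mathbb R^N$-valued functions. Let $U$ be block diagonal, with i.i.d. symmetric $N\times N$ blocks $U_x$. For $\mu\ge0$, define
$$r(y;\sigma,\mu)=\lim_{n\to\infty}\frac1{n^d}\ln\big\langle F_y(A+\mu+\sigma U)\big\rangle-N\int_{[-\pi,\pi]^d}\frac{dk}{(2\pi)^d}\ln\big(a(k)+\mu\big).\tag{1}$$
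For $y=1$, this is the GLE at $q=1$ minus its clean value, and it counts all equilibria. For $y=0$ it counts the stable ones.

**Main result.—** Put $\kappa=\beta-d/2$. For $\kappa>0$, the Larkin length is $L=\sigma^{-1/\kappa}$.

**Theorem 1.** *Let $d<2\beta$, $N\ge1$ and $0\le y\le1$. Assume that the symbol satisfies (3) and that $U$ is the Gaussian disorder (4). For small $\sigma$, the limit (1) exists for every $\mu\ge0$. If $\sigma\to0$ and $\mu L^\beta\to w\in[0,\infty)$, then*
$$r(y;\sigma,\mu)=L^{-d}\big[\mathcal G(y,w)+o(1)\big].\tag{2}$$
*The function $\mathcal G$ depends on the model only through $d,\beta,N$. It is finite, strictly positive and continuous in $w$. For large $w$, $\ln(1/\mathcal G)$ lies between two positive multiples of $w^{2-d/\beta}$.*

In particular, for an unconfined interface with ordinary elasticity in $d=2$ or $3$, the rates for all equilibria and for metastable states are asymptotic to universal constants times $\sigma^{2d/(4-d)}$.

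**Theorem 2.** *Let $N=1$, $y=1$ and $d\le3$, and let $A=-\Delta$ be the nearest-neighbour Laplacian. Let the $U_x$ be centred with unit variance. Denote by $r^\pm$ the quantity (1) defined with the upper and lower limit.*

*(a) If $U_x$ is sub-Gaussian, both $r^+$ and $r^-$ obey (2), with the function $\mathcal G(1,w)$ of Theorem 1.*

*(b) If $U_x$ is symmetric and $\mathrm{Proba}\{|U_x|>t\}\ge ct^{-\alpha}$ for $t\ge1$, then $r^-\ge c'\sigma^\alpha$ for $0<\mu\le1$ and small $\sigma$. Hence (2) fails in $d=3$ when $2<\alpha<6$.*

**Models.—** The symbol $a$ is even, continuous and $2\pi$-periodic. It is smooth and positive outside $2\pi\mathbb Z^d$. For some $0<\beta\le2$ and $\delta>0$,
$$\big|\partial^m\big(a(k)-|k|^\beta\big)\big|\le C|k|^{\beta+\delta-|m|}\qquad(0<|k|\le1,\ |m|\le d+1).\tag{3}$$
Examples are $A=(-\Delta)^{\beta/2}$. The case $d=\beta=1$ describes contact lines and crack fronts.

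The energy of the manifold is $\frac12u\cdot(A+\mu)u+\sigma\sum_xV_x(u_x)$. The $V_x$ are i.i.d. smooth, centred, stationary and isotropic Gaussian fields on $\mathbb R^N$. Their Hessians $U_x=\nabla^2V_x(0)$ are normalised by
$$\langle U_{ab}U_{ce}\rangle=\tfrac13(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}),\quad\text{so that}\quad \mathrm{Var}(\chi\cdot U_x\chi)=|\chi|^4 .\tag{4}$$
For $\mu>0$, the Kac–Rice formula gives [2–4]
$$\Big\langle\sum_{\text{equilibria}}y^{\text{index}}\Big\rangle=\frac{\langle F_y(A+\mu+\sigma U)\rangle}{\det(A+\mu)},$$
which explains (1). The proofs use only (1).

I write $G=(A+\mu)^{-1}$ for both the operator and its symbol. Constants $c,C>0$ may change from line to line and never depend on $n$. Except in the section on the thermodynamic limit, they do not depend on $\sigma$.

**Formalism.—** Call *rank-one noise* a Gaussian symmetric matrix
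$$X=\int f(\omega)f(\omega)^{T}\,W(d\omega),$$
where $W$ is white noise on a measure space and $f$ is a vector-valued $L^4$ function. Its *quartic form* is
$$Q_X(\chi)=\mathrm{Var}(\chi\cdot X\chi)=\int(f\cdot\chi)^4\,d\omega .$$
By the spectral representation, the Hessian of a smooth centred stationary Gaussian field has the law of such a noise.

**Theorem 3 (comparison).** *Let $X,X'$ be rank-one noises with $Q_X(\chi)\le Q_{X'}(\chi)$ for all $\chi$. Let $F(M)=|\det M|\,c_{\operatorname{ind}M}$, with arbitrary weights $c_j\ge0$. Then, for every real symmetric $M$,*
$$\langle F(M+X)\rangle\le\langle F(M+X')\rangle .$$

Thus the mean number of critical points of each index, for a nondegenerate quadratic form plus a stationary Gaussian field, is monotone in the quartic form. The covariances of $X$ and $X'$ need not be ordered, and this freedom is used throughout.

The functions $F$ are those introduced by Šverák as examples of quasiconvexity [5]. The proof combines Slepian–Kahane interpolation [6] with the cancellation behind dimensional reduction [7].

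*Proof.* Let $\mathscr L_X=\int d\omega\,(\partial_{ff^T})^2$, acting on functions of a symmetric matrix. The determinant is affine in rank-one directions, so $\mathscr L_X\det=0$. In particular,
$$\langle\det(M+X)\rangle=\det M,\tag{5}$$
also for complex symmetric $M$.

I claim that $(\mathscr L_{X'}-\mathscr L_X)F\ge0$ as a distribution. Near an invertible matrix, $F$ is a multiple of $\det$, and the expression vanishes.

Near a matrix of corank one, $\nabla\det\neq0$ and $F=h(\det)$, where $h''$ is a nonnegative multiple of the Dirac mass at $0$. On the hypersurface $\det=0$ the adjugate matrix is $D'\chi\chi^T$, with $\chi$ the unit zero mode and $D'$ the product of the nonzero eigenvalues. The chain rule gives
$$(\mathscr L_{X'}-\mathscr L_X)F=h''(\det)\,D'^2\,\big[Q_{X'}(\chi)-Q_X(\chi)\big]\ge0 .$$

The matrices of corank at least two form a closed set of codimension three. On a compact region, it can be removed by a cutoff function whose gradient has arbitrarily small $L^1$ norm. Our distribution is the divergence of a locally bounded field, because $F$ is locally Lipschitz. The cutoff therefore contributes nothing in the limit, and the claim follows.

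Now mollify $F$ into $F_\epsilon$. Take $X,X'$ independent and put $X_t=\sqrt{1-t}\,X+\sqrt t\,X'$. Gaussian integration by parts yields
$$\frac d{dt}\langle F_\epsilon(M+X_t)\rangle=\frac12\big\langle(\mathscr L_{X'}-\mathscr L_X)F_\epsilon(M+X_t)\big\rangle\ge0 .$$
Since $F$ grows polynomially, one may let $\epsilon\to0$. ∎

Let $\Gamma(x,x')=\sum_iB_i(x)B_i(x')$ be a positive semidefinite kernel of finite rank on a measure space $\Omega$, with $B_i\in L^4$. Define $Z[\Gamma]=\langle F_y(1+X)\rangle$, where $X$ is a rank-one noise with
$$Q_X(\phi)=\int_\Omega\Big|\sum_iB_i(x)\phi_i\Big|^4dx,\qquad\phi_i\in\mathbb R^N .$$
Two factorisations of $\Gamma$ differ by an orthogonal map, after padding with zeros, so $Z$ is well defined. On a finite set one may take $X=B^TUB$. Hence
$$Z[\sigma G]=\langle F_y(A+\mu+\sigma U)\rangle/\det(A+\mu).$$

Theorem 3 shows that $Z[s\Gamma]$ is nondecreasing in $s\ge0$, so $Z\ge1$. The following three rules hold:
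$$Z[R\Gamma R^T]\le Z\big[\|R\|_{4\to4}^2\,\Gamma\big],\tag{6}$$
$$Z[\Gamma_1\oplus\Gamma_2]=Z[\Gamma_1]\,Z[\Gamma_2],\tag{7}$$
$$Z\Big[\sum_j\Gamma_j\Big]\le\prod_jZ\big[\theta_j^{-3/2}\Gamma_j\big]\qquad\Big(\theta_j>0,\ \sum_j\theta_j\le1\Big).\tag{8}$$

In (6), $R$ is any bounded map between two scalar $L^4$ spaces. It has the same norm on $\mathbb R^N$-valued functions, since $|\chi|^4$ is a multiple of the average of $(e\cdot\chi)^4$ over unit vectors $e$. Rule (7) expresses independence. For (8), juxtapose the factorisations, use $|\sum\chi_j|^4\le\sum\theta_j^{-3}|\chi_j|^4$, and apply (7).

For $y=1$ and finite $\Omega$, rule (8) also holds for indefinite kernels, with $Z[\Gamma]=\langle|\det(1+U\Gamma)|\rangle$. Indeed, write $\Gamma=BJB^T$ with $J$ a diagonal matrix of signs, and take $M=J$ in Theorem 3.

On a single site, let $z(s)=\langle F_y(1+sU_x)\rangle$ and $\zeta(s)=e^{-1/s^2}\ln(2+s)$. Then
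$$c\,e^{-1/s^2}\le\ln z(s)\le C\zeta(Cs).\tag{9}$$
The upper bound follows from (5), because $F_y(1+sU_x)=\det(1+sU_x)$ when $\|sU_x\|<1$. For the lower bound, compare $|\chi|^4$ with $\chi_1^4$. This gives $z(s)\ge\langle(1+s\xi)_+\rangle$, where $\xi$ denotes a standard Gaussian variable.

**Bounds scale by scale.—** An even symbol $g\ge0$ defines the kernel $n^{-d}\sum_kg(k)e^{ik(x-x')}$ on the discrete torus. Write $p_n[g]=n^{-d}\ln Z$ for this kernel.

I shall use one Fourier estimate repeatedly. If $h$ is supported in $|k|\le C/\ell$ and $|\partial^mh|\le b\,\ell^{|m|}$ for $|m|\le d+1$, its kernel obeys
$$|\check h(x)|\le Cb\,\ell^{-d}(1+|x|/\ell)^{-d-1}.\tag{10}$$
The same bound holds after periodisation on a torus of side at least $\ell$. The Wiener norm of a symbol is the total variation of its kernel. It bounds the $L^4$ norm of the multiplier on every torus.

Choose a smooth even dyadic partition $\sum_{j\ge0}\pi_j^2=1$ of the punctured Brillouin zone. Here $\pi_0$ is supported in $|k|\ge1/4$, and $\pi_j$ in $2^{-j-2}\le|k|\le2^{-j}$ for $j\ge1$. The strength of $g$ at scale $2^j$ is
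$$s_j=2^{-jd/2}\Big(\max_{|m|\le d+1}2^{-j|m|}\sup_{\operatorname{supp}\pi_j}|\partial^m\sqrt g|\Big)^2 .$$

**Lemma 4.** *For any integer $j_0$,*
$$p_n[g]\le C\sum_{j\ge0}2^{-jd}\zeta\big(C(1+|j-j_0|)^3s_j\big)+Cn^{-d}\zeta\big(Cg(0)n^{-d/2}\big).\tag{11}$$

*Proof.* Split $g$ into the shells $\pi_j^2g$ and the mode $k=0$. Apply (8), with weight $1/2$ for that mode and $\theta_j=c(1+|j-j_0|)^{-2}$ for the shells. The zero mode is a single-site problem of strength $g(0)n^{-d/2}$ and gives the last term. Shells with $2^j>n$ contain no momenta.

For a remaining shell, put $\ell=2^j$ and let $\check h$ be the trigonometric polynomial with symbol $\pi_j\sqrt g$. Take a regular grid on the real torus, with spacing $\ell'=n/\lceil n/\ell\rceil$. Define $R(x,x')=\ell'^{\,d/2}\check h(x-x')$ for lattice sites $x$ and grid points $x'$.

The kernel of the shell is exactly $RR^T$. For $j=0$ this is a lattice convolution. For $j\ge1$, the grid sum equals the integral, since the frequencies involved are at most $2/\ell<2\pi/\ell'$.

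By (10) and interpolation between the $\ell^1$ and $\ell^\infty$ norms, $\|R\|_{4\to4}^2\le Cs_j$. Rules (6) and (7) bound the factor of this shell by $z(C\theta_j^{-3/2}s_j)^{(2n/\ell)^d}$. Now use (9). ∎

For $g=\sigma G$ with $\mu>0$, assumption (3) gives
$$s_j\le\frac{C\sigma2^{j\kappa}}{1+\mu2^{j\beta}} .\tag{12}$$
Take $2^{j_0}\approx L\ge1$. The sum in (11) is $L^{-d}$ times a convergent series in $j-j_0$. Therefore
$$\limsup_np_n[\sigma G]\le CL^{-d},\quad\text{uniformly in }\mu>0.\tag{13}$$
If $w=\mu L^\beta$ is large and $\mu\le1$, take instead $2^{j_0}\approx\mu^{-1/\beta}$. Then $s_j\le Cw^{-\kappa/\beta}2^{-c|j-j_0|}$, and
$$\limsup_np_n[\sigma G]\le CL^{-d}\,w^{d/\beta}\exp(-cw^{2-d/\beta}).\tag{14}$$

A lower bound is obtained by keeping one scale only. Let $\varphi$ be smooth, real and even, supported in $[-4\pi/3,4\pi/3]^d$, with $\sum_{j\in\mathbb Z^d}\varphi(k+2\pi j)^2=1$, as in Meyer's construction [8]. The function
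$$\psi(k)=[\varphi(k-4\pi e_1)+\varphi(k+4\pi e_1)]/\sqrt2$$
satisfies the same identity and vanishes near $0$.

Let $\ell\ge6$ divide $n$. Let $R$ be the multiplier $\psi(\ell k)\sqrt{a+\mu}$ followed by restriction to $\ell\mathbb Z^d$. Then $RGR^T$ is $\ell^{-d}$ times the identity, while (10) gives $\|R\|^2_{4\to4}\le C(\ell^{-\beta}+\mu)\ell^{-d/2}$. By (6) and (7),
$$p_n[\sigma G]\ge\ell^{-d}\ln z\Big(\frac{c\,\sigma\ell^{\kappa}}{1+\mu\ell^\beta}\Big).\tag{15}$$

**Thermodynamic limit.—** Fix $\sigma,\mu>0$. I show that $p_n[\sigma G]$ converges.

By (10), applied dyadically, $a$ has finite Wiener norm. So do $G^{\pm1/2}$, by the Wiener–Lévy theorem. In particular, (6) and (7) show that $p_n[\sigma G]$ is bounded, locally uniformly in $\sigma$.

The form of the Gaussian density shows that $p_n[\sigma G]+\frac12N(N+1)\ln\sigma$ is convex in $\sigma^{-2}$. The functions $p_n$ are thus equicontinuous in $\sigma$. It suffices to prove, for every $\epsilon>0$, that
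$$\limsup_np_n[\Gamma]\le\liminf_np_n[(1+\epsilon)\Gamma]\tag{16}$$
with $\Gamma=\sigma G$.

Approximate $\sqrt{\sigma G}$ by a positive even trigonometric polynomial $h$, so that their ratio is close to $1$ in Wiener norm. By (6), it is enough to prove (16) for $\Gamma=h^2$. This kernel has a finite range $b$, and its inverse is bounded on $\ell^4$ uniformly in $n$.

Let $S(\ell)$ be $\ln Z$ for the restriction of $(1+\epsilon)\Gamma$ to a cube of side $\ell$ in $\mathbb Z^d$. Restrict the torus to cubes separated by corridors of width $b$. Rules (6) and (7) give, for every $\ell$,
$$\liminf_np_n[(1+\epsilon)\Gamma]\ge S(\ell)/(\ell+b)^d .\tag{17}$$

Conversely, cut the torus open along its $d$ coordinate hyperplanes. Choose functions $\vartheta_1^2+\vartheta_2^2=1$ with gradients $O(n^{-1/2})$. Take $\vartheta_1=0$ within distance $b$ of the cuts, and $\vartheta_2=0$ beyond distance $\sqrt n$ from them. Then
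$$\Gamma'=\vartheta_1\Gamma\vartheta_1+\vartheta_2\Gamma\vartheta_2=\Gamma+E,\qquad\|E\|_{4\to4}\to0 .$$
The operator $R=(1+E\Gamma^{-1})^{-1/2}$, defined by its power series, has norm $1+o(1)$ and satisfies $R\Gamma=\Gamma R^T$. Hence $R\Gamma'R^T=\Gamma$. By (6) and (8), for large $n$,
$$Z[\Gamma]\le Z[(1+\epsilon)\vartheta_1\Gamma\vartheta_1]\;Z[C_\epsilon\vartheta_2\Gamma\vartheta_2]\le e^{S(n)}\,z(C_\epsilon')^{o(n^d)} .$$
The last step uses $\vartheta_2\Gamma\vartheta_2=(\vartheta_2h)(\vartheta_2h)^T$, where $\vartheta_2h$ has only $o(n^d)$ nonzero columns. Together with (17), this proves (16).

**Vanishing confinement.—** Set $\mu_1=L^{-\beta}$ and $f_\sigma(w)=L^d\,r(y;\sigma,w\mu_1)$.

**Lemma 5.** *For small $\sigma$, the limit (1) also exists at $\mu=0$. The functions $f_\sigma$ are uniformly bounded and equicontinuous on each interval $[0,w_0]$.*

*Proof.* For real $w$, define
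$$\phi_n(w)=\frac{L^d}{n^d}\Big\{\ln\langle F_y(A+w\mu_1+\sigma U)\rangle-N\sum_k\Big[\ln(a+\mu_1)+\frac{(w-1)\mu_1}{a+\mu_1}\Big]\Big\}.$$
Absorb $w\mu_1$ into the Gaussian density of $U$. Since $\mu_1^2/\sigma^2=L^{-d}$, the function $\phi_n(w)+Cw^2$ is convex.

For $w>0$ we know that $\phi_n(w)\to f_\sigma(w)+\omega_\sigma(w)$, where
$$\omega_\sigma(w)=NL^d\int\frac{dk}{(2\pi)^d}\Big[\ln\frac{a+w\mu_1}{a+\mu_1}-\frac{(w-1)\mu_1}{a+\mu_1}\Big].$$
After rescaling $k$ by $L$, the integrand is $O(|k|^{-2\beta})$ at infinity and at most logarithmic at zero. Since $d<2\beta$, the $\omega_\sigma$ are bounded and equicontinuous on compact subsets of $[0,\infty)$.

It now suffices to prove that $\phi_n(-1)\le C$ for large $n$. Convexity, (13) and $Z\ge1$ then make $\phi_n$ Lipschitz on $[0,w_0]$, with a constant independent of $\sigma$ and of large $n$. Both assertions follow.

As $F_y\le F_1$, take $y=1$. Put $G=(A-\mu_1)^{-1}$; an exact zero mode is handled by continuity. Choose smooth even cutoffs at scale $1/L$, with $b_-^2+b_+^2=1$. Take $b_-=1$ on $\{a\le2\mu_1\}$, with support in $\mathcal K=\{|k|\le C/L\}$.

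Apply the indefinite form of (8) to $G=b_+^2G+b_-^2G$, with weights $1/2$. The first piece is nonnegative, with $s_j\le C\sigma2^{j\kappa}$, so it is bounded as in (13). Thus
$$\langle|\det(A-\mu_1+\sigma U)|\rangle\le e^{C(n/L)^d}\,\langle|\det(M_{\mathcal K}+X)|\rangle\prod_{k\notin\mathcal K}(a-\mu_1)^N .$$
Here $M_{\mathcal K}$ is the restriction of $A-\mu_1$ to the momenta in $\mathcal K$, and $X=2^{3/2}\sigma b_-Ub_-$. These matrices have size $\nu\le C(n/L)^d$, and $\|M_{\mathcal K}\|\le C\mu_1$.

We have $\|X\|_{\rm HS}^2=8\sigma^2\sum_{x,x'}\check b_-(x-x')^2\operatorname{tr}U_xU_{x'}$, where $\check b_-$ is the kernel on the torus. Hence $\langle\|X\|_{\rm HS}^2\rangle\le C\nu\mu_1^2$, and $\|X\|_{\rm HS}$ is a $C\mu_1$-Lipschitz function of $U$. Gaussian concentration gives $\langle\|X\|^\nu_{\rm HS}\rangle\le(C\mu_1\sqrt\nu)^\nu$.

Since $|\det M|\le(\|M\|_{\rm HS}/\sqrt\nu)^\nu$, the middle factor is at most $(C\mu_1)^\nu$. For the product, use $\ln(a-\mu_1)\le\ln(a+\mu_1)-2\mu_1/(a+\mu_1)$. This gives $\phi_n(-1)\le C$. ∎

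**GLE in the universal regime.—** For a compactly supported even symbol $g\ge0$, let $P_K[g]=K^{-d}\ln Z$ for the corresponding kernel on the real torus $(\mathbb R/K\mathbb Z)^d$.

Suppose $g$ is supported in $|k|\le1$. For fields with these momenta, the lattice sum of $|\chi|^4$ equals its integral. A dilation by $\ell$ multiplies the measure by $\ell^d$, which is equivalent to multiplying the kernel by $\ell^{d/2}$. Therefore, for any $\ell>0$,
$$p_n[g]=P_n[g]=\ell^{-d}P_{n/\ell}\big[\ell^{-d/2}g(\cdot/\ell)\big].\tag{18}$$

Fix an even probability density whose Fourier transform $\hat\rho$ is smooth and supported in the unit ball. For $w>0$ and a cutoff $t>0$, put
$$g_t(k)=\frac{\hat\rho(tk)^2}{|k|^\beta+w}.$$
This symbol no longer refers to the lattice. Let $\mu=w\mu_1$, $\epsilon\in(0,\frac14)$ and $\lambda\in[\frac12,2]$. For large real $K$, take $n=\lceil KL\rceil$ and $\ell=n/K$, so that $\ell\to L$ as $K\to\infty$.

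I claim that, for $\sigma$ small enough depending on $\epsilon,t,w$,
$$P_K[(1-\epsilon)\lambda g_t]\le\ell^dp_n[\lambda\sigma G]\le P_K[(1+\epsilon)\lambda g_t]+e_\epsilon(t)+o_{K\to\infty}(1),\tag{19}$$
where $e_\epsilon(t)\to0$ as $t\to0$, independently of $\sigma$.

Write $G=G_<+G_>$, with $G_<=\hat\rho(t\ell k)^2G$. The multiplier $\hat\rho(t\ell k)$ is convolution with a probability on the lattice, hence a contraction of $\ell^4$. Rules (6) and (8) give
$$p_n[\lambda\sigma G_<]\le p_n[\lambda\sigma G]\le p_n[(1+\tfrac\epsilon2)\lambda\sigma G_<]+p_n[C_\epsilon\sigma G_>].$$

The derivatives of $\sqrt{1-\hat\rho^2}$ of order $m$ are bounded by $C\min(1,|k|)\,|k|^{-|m|}$. With $2^{j_0}\approx tL$, the strengths of $\sigma G_>$ therefore satisfy
$$s_j\le C(2^j/L)^\kappa\min\big(1,(tL/2^j)^2\big)\le Ct^\kappa2^{-c|j-j_0|},$$
because $0<\kappa<2$. Lemma 4 bounds the contribution of $G_>$ as in (19), with $e_\epsilon(t)=Ct^{-d}\exp(-c_\epsilon t^{-2\kappa})$ for small $t$.

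By (18), the symbol $\sigma G_<$ becomes
$$\sigma\ell^\kappa\,\frac{\hat\rho(tk)^2}{\ell^\beta a(k/\ell)+\mu\ell^\beta}=\frac{\sigma\ell^\kappa\,g_t(k)}{1+h(k)},\qquad h=\Theta\,\frac{\ell^\beta a(k/\ell)-|k|^\beta+\mu\ell^\beta-w}{|k|^\beta+w}.$$
Here $\Theta$ is a fixed smooth even cutoff, equal to $1$ on $|k|\le1/t$. By (3) and (10), applied dyadically, the Wiener norm of $h$ is $O(L^{-\delta}+|\mu\ell^\beta-w|)$.

Thus both multipliers $(1+h)^{\pm1/2}$ have norm close to $1$. Also $\sigma\ell^\kappa\to1$ as $K\to\infty$. Applying (6) in both directions completes the proof of (19).

Now take two symbols $a,a'$ with the same $\beta$, possibly equal. Use the upper bound in (19) for $a$, with $\lambda=1$. Use the lower bound for $a'$, with $\lambda=(1+\epsilon)/(1-\epsilon)$. The continuum quantity is the same in both. Letting $K\to\infty$, then $\sigma\to0$, then $t\to0$, we obtain
$$\limsup_{\sigma\to0}L^dr_a(y;\sigma,w\mu_1)\le\liminf_{\sigma\to0}L^dr_{a'}(y;\lambda\sigma,w\mu_1).$$

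By definition of the Larkin length,
$$L^dr(y;\lambda\sigma,w\mu_1)=\lambda^{d/\kappa}f_{\lambda\sigma}(\lambda^{-\beta/\kappa}w).\tag{20}$$
Lemma 5 therefore allows $\lambda\to1$. So $f_\sigma(w)$ converges for every $w>0$, to a limit that does not depend on $a$. By Lemma 5 again, the convergence is locally uniform on $[0,\infty)$ and the limit is continuous.

Positivity follows from (15) with $\ell=\lceil L\rceil$. The behaviour at large $w$ follows from (14), and from (15) and (9) with $\ell=\lceil\mu^{-1/\beta}\rceil$. Theorem 1 is proved. ∎

For $w>0$, Eq. (19) also identifies the scaling function in terms of the continuum model, with no counterterm:
$$\mathcal G(y,w)=\lim_{t\to0}\limsup_{K\to\infty}P_K[g_t].$$

The condition $d<2\beta$ is sharp. For $d\ge2\beta$, Eq. (12) gives $s_j\le C\sigma$. Then (11), with $j_0=0$, shows that $r$ is smaller than every power of $\sigma$, uniformly in $\mu>0$.

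**An explicit bound.—** Insert the phase $\exp(is\sum_x\operatorname{tr}U_x)$ in the average of the determinant. This shifts $U$ by an imaginary multiple of the identity. By (4) and (5), for any real symmetric $M$ and any $\eta>0$,
$$\langle|\det(M+\sigma U)|\rangle\ge|\det(M+i\eta)|\,\exp\Big(-\frac{3N\,n^d\,\eta^2}{2(N+2)\sigma^2}\Big).\tag{21}$$
Rescaling $\eta$ by $L^{-\beta}$ gives
$$\mathcal G(1,w)\ge\frac N2\sup_{\eta>0}\Big[\int_{\mathbb R^d}\frac{dk}{(2\pi)^d}\ln\Big(1+\frac{\eta^2}{(|k|^\beta+w)^2}\Big)-\frac{3\eta^2}{N+2}\Big].$$
The right side has the form of the large-$N$ saddle point of Ref. [3]. For $N=1$, $\beta=2$ and $w=0$, it equals $3/8$, $1/128$ and $1/(6144\pi^4)$ in $d=1,2,3$. The first value may be compared with the numerical constant $0.46$ of Ref. [2].

**Universality.—** I now prove Theorem 2(a). The mechanism is that nearly zero modes vary slowly on the lattice, so that only local averages of the disorder matter.

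Put $\eta=\sigma^7$, $H=A+\mu+v$ and $\Phi(v)=|\det(H+i\eta)|$. Let $D_\eta^U(\sigma)=\langle\Phi(\sigma U)\rangle$, and let $D^U_0\le D^U_\eta$ be the same average without $\eta$. Write $D\lesssim D'$ when $D\le e^{C\sigma^8n^d}D'$. Such factors are negligible, since $L^{-d}\ge\sigma^6$.

*Step 1: removing $\eta$.* Let the $\upsilon_x$ be independent signs or standard Gaussian variables, independent of $U$. For fixed $\epsilon'>0$,
$$D_\eta^U(\sigma)\lesssim D_0^{U+\epsilon'\upsilon}(\sigma).\tag{22}$$
For Gaussian variables this is (21). For signs, multilinearity gives
$$\big\langle\det(M+\sigma\epsilon'\upsilon)\,e^{is\sum\upsilon_x}\big\rangle=(\cos s)^{n^d}\det(M+i\sigma\epsilon'\tan s),$$
and one chooses $\tan s=\eta/(\sigma\epsilon')$.

*Step 2: slow variation.* As the determinant is affine in $v_x$,
$$\partial_{v_x}^2\Phi=c_x\Phi,\qquad c_x=\big(\operatorname{Im}(H+i\eta)^{-1}_{xx}\big)^2\le\eta^{-2}.$$
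Let $b_x$ be the Euclidean norm of row $x$ of $B=\sqrt\eta\,(H^2+\eta^2)^{-1/2}$, so that $c_x=b_x^4$. The rows of $HB$ have norm at most $\sqrt\eta$. The triangle inequality then gives $(Ab)_x\le|\mu+v_x|\,b_x+\sqrt\eta$.

Multiply by $b_x^3$ and sum over $x$. Using $\mu\le\sigma$ and $\sqrt\eta\,b^3\le\sigma b^4+\eta^2\sigma^{-3}$, we get, for $v=\sigma u$,
$$\sum_{x\sim x'}(b_x-b_{x'})(b_x^3-b_{x'}^3)\le\sigma\sum_x(2+|u_x|)c_x+\sigma^{11}n^d .$$
Moreover, $|c_x-c_{x'}|^2\le C(b_x-b_{x'})(b_x^3-b_{x'}^3)(c_x+c_{x'})$. Therefore
$$\sum_{x\sim x'}|c_x-c_{x'}|\le C\sigma^{1/2}\sum_x(1+|u_x|)c_x+C\sigma^{10}n^d .\tag{23}$$

*Step 3: local averaging.* Let $(u_x,h_x)$ be i.i.d. pairs, with $u_x$ sub-Gaussian, $h_x$ bounded, and $\langle h_x\rangle=2\epsilon>0$. I claim that, for small $\sigma$ and large $n$,
$$\sum_x\langle h_xc_x\Phi\rangle\ge-\sigma^8n^d\langle\Phi\rangle .\tag{24}$$

Let $\bar h_x$ be the average of $h$ over the cube $\mathcal C_x=x+\{0,\dots,\ell-1\}^d$, with $\ell=\lfloor\sigma^{-1/8}\rfloor$. By (23),
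$$\sum_xh_xc_x\ge\sum_x\big[\bar h_x-C\sigma^{3/8}(1+|u_x|)\big]c_x-C\sigma^9n^d .$$
The bracket is positive except on two events. The event $E_1=\{\bar h_x<\epsilon\}$ has probability at most $e^{-c\ell^d}$, by Hoeffding's inequality. The event $E_2=\{\max_{\mathcal C_x}|u|>\sigma^{-1/4}\}$ has probability at most $e^{-c\sigma^{-1/2}}$. We must check that they remain rare under the weight $\Phi$.

Condition on the potential outside $\mathcal C_x$, and let $\Phi_0$ be the value of $\Phi$ when $u=0$ inside. Off $E_2$, the Dirichlet restriction of $H+i\eta$ to the cube has an inverse of norm at most $C\ell^2$, with or without the potential.

The corresponding block of the full resolvent differs from this inverse by a matrix of rank at most $C\ell^{d-1}$, and has norm at most $1/\eta$. Multiplied by $v$, it thus has at most $C\ell^{d-1}$ singular values exceeding $C\sigma^{1/2}$. Since $\ell^d\sigma^{1/2}\le1$, the formula for a ratio of determinants, used in both directions, gives
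$$|\ln(\Phi/\Phi_0)|\le C\ell^{d-1}\ln(1/\sigma)\quad\text{off }E_2 .$$
This is $o(\ell^d)$. It controls $E_1\setminus E_2$, and it also bounds the conditional mean of $\Phi$ from below.

In all cases $\Phi/\Phi_0\le\prod_{x'\in\mathcal C_x}(1+\sigma|u_{x'}|/\eta)$. The second moment of this product is at most $\exp(C\sigma^{-3/8}\ln(1/\sigma))$, so the Cauchy–Schwarz inequality controls $E_2$.

Hence $\eta^{-2}\langle(1+|u_x|)\Phi\,\mathbf 1_{E_1\cup E_2}\rangle/\langle\Phi\rangle$ is smaller than every power of $\sigma$. This proves (24).

*Step 4: interpolation.* Call a centred sub-Gaussian law *regular* if the measure $\langle U\mathbf 1_{U>u}\rangle\,du$ has a bounded density $\tau$ with respect to it. This $\tau$ is the Stein kernel [9]. It satisfies $\langle Ug(U)\rangle=\langle\tau(U)g'(U)\rangle$ and $\langle\tau\rangle=\mathrm{Var}\,U$.

For a regular law of unit variance, put $u=e^{\pm\epsilon s}(\sqrt s\,U+\sqrt{1-s}\,\xi)$ with $0\le s\le1$. Then
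$$\frac d{ds}\langle\Phi(\sigma u)\rangle=\pm\frac{\sigma^2e^{\pm2\epsilon s}}2\sum_x\langle h_xc_x\Phi\rangle,\qquad h_x=\pm(\tau_x-1)+2\epsilon(s\tau_x+1-s).$$
The $h_x$ are bounded with mean $2\epsilon$, and (24) holds uniformly in $s$. Integration gives
$$D_\eta^U(e^{-\epsilon}\sigma)\lesssim D_\eta^\xi(\sigma)\lesssim D_\eta^U(e^\epsilon\sigma).\tag{25}$$

*Step 5: general laws.* The function $|\det H|$ is convex in each $v_x$. So $D_0^U$ is monotone in the convex order of the single-site law. For centred laws, this order amounts to comparing $\langle|U-u|\rangle$ for all real $u$.

For large $b$, a centred sub-Gaussian $U$ is dominated by $b\xi$ in this order, as one sees by comparing integrated tails. Let $U^+$ be the mixture of the laws of $U$ and $b\xi$, with weights $1-\epsilon$ and $\epsilon$. It dominates $U$, it is regular if $b$ is large, and its variance tends to $1$ as $\epsilon\to0$.

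In the other direction, let $U_0$ be a conditional expectation of $U$ taking finitely many values, with variance close to $1$. Let $I$ be the open interval between its extreme values. For $u\in I$, convexity gives
$$\langle|(1-\epsilon)U_0-u|\rangle\le(1-\epsilon)\langle|U_0-u|\rangle+\epsilon|u|<\langle|U_0-u|\rangle .$$
The gap is uniform on compact subintervals of $I$.

Choose such a subinterval containing the values of $(1-\epsilon)U_0$, and a centred density bounded below on it. Mixing a small amount of this density into the law of $(1-\epsilon)U_0$ gives a regular law $U^-$, with variance close to $1$. Because of the gap, $U^-+\epsilon'\upsilon$ is still dominated by $U_0$, hence by $U$, for an independent sign $\upsilon$ and small $\epsilon'$.

Combining these two comparisons with (22) and (25), we find, for every $\lambda>1$ and small $\sigma$,
$$D_0^\xi(\sigma/\lambda)\lesssim D_0^U(\sigma)\lesssim D_0^\xi(\lambda\sigma).$$
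Theorem 1, Eq. (20) and the continuity of $\mathcal G$ prove Theorem 2(a). ∎

**Power law disorder.—** Assume the hypotheses of Theorem 2(b), and fix a large constant $b$. Let the $\iota_x$ be independent Bernoulli variables of mean $p=c_b\sigma^\alpha$. If $c_b$ is small, $\sigma|U_x|$ stochastically dominates $b|\xi_x|\iota_x$. Both $\sigma U_x$ and $b\xi_x\iota_x$ are symmetric, so the first dominates the second in convex order.

Condition on the set $\mathcal S=\{\iota_x=1\}$. The restriction $G_{\mathcal S}$ has all its eigenvalues at least $1/(4d+1)$. The argument leading to (21) gives, for large $b$,
$$\langle|\det(1+b\,\xi\,G_{\mathcal S})|\rangle\ge e^{-|\mathcal S|/2}\,|\det(1+ibG_{\mathcal S})|\ge2^{|\mathcal S|}.$$
Averaging over $\mathcal S$ yields $r^-\ge\ln(1+p)$. In $d=3$ one has $L^{-3}=\sigma^6$, so $L^3r^-\to\infty$ when $\alpha<6$. ∎

**Conclusion.—** The GLE at $q=1$ obeys single parameter scaling at and below the band edge, for isotropic Gaussian disorder in every dimension $d<2\beta$. The same is true of the rate for the mean number of metastable states. For the scalar Anderson model, the Gaussian universality class contains all sub-Gaussian potentials. In three dimensions it does not contain all potentials of finite variance, in contrast with the high energy classification of Ref. [1] in one dimension.

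Several questions remain open. The function $\mathcal G$ has been constructed and bounded, but not computed in closed form. Theorem 2 does not decide the three-dimensional case for tails between $\alpha=6$ and the sub-Gaussian ones. The results concern mean numbers of equilibria, and not typical ones. Finally, the comparison inequality uses the fact that $|\det|$ is piecewise affine in rank-one directions, so other values of $q$ will need another idea.
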